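# Taming Rotations and Noise: The Exact Complexity of Nested Lookahead–Minmax

Claude

*Autonomous unpublished manuscript*

## Abstract

Minmax training is difficult because the game vector field rotates and its estimates are noisy. Lookahead–minmax was proposed as a remedy for both problems. We determine its worst-case complexity at every nesting depth. Consider monotone games with an error bound, condition number $\kappa$ and noise-to-signal ratio $\nu$. With the best constant hyperparameters and one sample per step, $J$ Lookahead levels around stochastic gradient descent ascent need

$$\Theta_J\Big(\big(\kappa^{1+\delta}+\nu\,\kappa^{2\delta}\big)\log\tfrac1\varepsilon\Big),\qquad \delta=\frac1{2^J-1},$$

gradient calls. The lower bound covers all step sizes, periods and interpolation weights. It comes from a resonance between the game and the Lookahead period. Drawing the outer period at random removes the resonance, and two levels then attain $O((\kappa+\nu)\log\frac1\varepsilon)$. Without an error bound and with exact gradients, two levels reduce the gradient norm at the rate $T^{-3/4}$, which is tight up to a logarithm. Unbounded nesting with one universal choice of periods gives $T^{-1+o(1)}$.

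## 1 Introduction

Many learning problems are games in which each player follows the gradient of its own loss. Generative adversarial networks are the best-known example. Gradient descent ascent (GDA) meets two difficulties on such problems. The joint vector field rotates, so GDA diverges even on bilinear games. Gradient noise can also destabilize methods designed for rotations, such as extragradient (Korpelevich, 1976; Chavdarova et al., 2019).

Chavdarova et al. (2021) proposed one remedy for both. Their *Lookahead–minmax* adapts the Lookahead optimizer of Zhang et al. (2019). It runs a base optimizer for $k$ steps and then backtracks part of the way to where it started. They also nested two such levels, and suggested that the inner level deals with variance and the outer one with rotations. Their convergence theorem for games is local and assumes a convergent base optimizer, and they left rates open.

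Later analyses are global (Pethick et al., 2023; Sanyal et al., 2026). To our knowledge, however, no published rate for Lookahead on monotone games is of better order than that of extragradient. This leaves open whether the method, with the constant hyperparameters used in practice, is fundamentally faster, and what nesting adds.

**Contributions.**

- We prove matching upper and lower bounds at every depth, for monotone games with an error bound and with additive and multiplicative noise (§3.1). One level costs $\kappa^2+\nu\kappa^2$, two cost $\kappa^{4/3}+\nu\kappa^{2/3}$, and three cost $\kappa^{8/7}+\nu\kappa^{2/7}$, each times $\log\frac1\varepsilon$.
- We show that two levels with a random outer period cost $(\kappa+\nu)\log\frac1\varepsilon$ (§3.2).
- Without an error bound, we prove the rate $\tilde O(T^{-1+1/(2J)})$ for nonlinear games, using a Lyapunov function for the backtracking step. This rate is tight for $J\le2$, the depths used by Chavdarova et al. On quadratic games the exact exponent is $1-2^{-J}$ at every depth (§4).

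## 2 Background

**Monotone games.** Let $v:\mathbb R^m\to\mathbb R^m$ be the joint vector field of a game. For $\min_\theta\max_\varphi\mathcal L$ it is $v=(\nabla_\theta\mathcal L,-\nabla_\varphi\mathcal L)$. We assume throughout that $v$ is $L$-Lipschitz and has a zero. We also assume that it is monotone, $\langle v(x)-v(x'),x-x'\rangle\ge0$, as holds when $\mathcal L$ is convex–concave. Let $d(x)$ be the distance from $x$ to the zeros of $v$. In §3 we add the error bound

$$\|v(x)\|\ge\mu\,d(x),\qquad \kappa:=L/\mu\ge2. \tag{EB}$$

It holds for strongly monotone games and for all bilinear games with an equilibrium.

**Stochastic gradients.** A call at $x$ returns $g(x)=v(x)+\xi$. Conditionally on the past,

$$\mathbb E\,\xi=0,\qquad \mathbb E\|\xi\|^2\le\sigma^2+B^2d(x)^2 .$$

This covers the stochastic bilinear game of Chavdarova et al. (2019; 2021), sampled with replacement. For a target accuracy $\varepsilon$, the noise-to-signal ratio is $\nu:=(B^2+\sigma^2/\varepsilon^2)/\mu^2$.

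**Nested Lookahead–minmax.** The hyperparameters are a step size $\eta>0$, integer periods $k_1,\dots,k_J\ge2$ and weights $\alpha_1,\dots,\alpha_J\in(0,1]$, shared by the players. The algorithm is

$$A_0(x)=x-\eta g(x),\qquad A_j(x)=(1-\alpha_j)x+\alpha_jA_{j-1}^{k_j}(x),\qquad y_{n+1}=A_J(y_n). \tag{NLA}$$

Powers denote composition, with a fresh gradient call at each step. Depths one and two are the plain and nested algorithms of Chavdarova et al. (2021), with simultaneous GDA as the base optimizer.

Write $K_j=k_1\cdots k_j$, $K_0=1$ and $K=K_J$. A *round* is one application of $A_J$, so $n$ rounds cost $T=nK$ calls. The $y_n$ are the slow weights, and the query points $x_0,x_1,\dots$ are the fast weights. We assume $d(y_0)\le D$ and put $\delta=1/(2^J-1)$. Positive constants $c,C$ are absolute unless they carry a subscript.

## 3 Nested Lookahead under an error bound

We begin with an informal calculation. Identify the plane of a bilinear game with $\mathbb C$. Suppose that one base step rotates by a small angle $\psi$ and contracts by about $\psi^2$, as extragradient does.

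**Observation 1: a long period damps slow rotations.** Backtracking halfway after $k$ steps contributes the factor $|1+e^{ik\psi}|/2=|\cos(k\psi/2)|$. For small $k\psi$, the damping per step grows from $\psi^2$ to order $k\psi^2$. The slowest angle $\psi\approx1/\kappa$ then needs about $\kappa^2/k$ steps.

**Observation 2: a fixed period resonates.** If $k\psi=2\pi$, the trajectory completes a full turn and backtracking gains nothing. This angle needs about $k^2$ steps.

The two costs balance at $k=\kappa^{2/3}$, which gives $\kappa^{4/3}$. Each further level repeats this trade-off on a longer time scale.

### 3.1 The complexity at every depth

The first theorem shows that this calculation remains valid for nonlinear games and noisy gradients (proof in Appendix A).

**Theorem 1 (upper bound).** *Assume (EB) and $0<\varepsilon\le D/2$. Let $Q=\kappa^{1+\delta}$ and choose*

$$\alpha_j=\tfrac12,\qquad k_1=5+\lceil2^{J+12}\nu\kappa^{\delta-1}\rceil,\qquad \eta=\frac1{2Lk_1},\qquad k_j=\big\lceil Q^{2^{1-j}}\big\rceil\ \ (j\ge2). \tag{HP}$$

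*Then $\mathbb E\,d(y_n)^2\le\varepsilon^2$ for all $n\ge n_0$, where*

$$n_0K\le C\,8^J\big(\kappa^{1+\delta}+\nu\kappa^{2\delta}\big)\log(D/\varepsilon).$$

No other constant hyperparameters improve this order (proof in Appendix B).

**Theorem 2 (lower bound).** *Let $\kappa^\delta\ge2^{14}$ and $0<\varepsilon\le D/2$. Fix any hyperparameters and any $n$. Suppose that $\mathbb E\,d(y_n)^2\le\varepsilon^2$ for all two-dimensional quadratic zero-sum games, oracles and starting points with parameters $(L,\mu,\sigma,B,D)$. Then*

$$nK\ge c\,2^{-J}\big(\kappa^{1+\delta}+\nu\kappa^{2\delta}\big)\log(D/\varepsilon).$$

Thus a single level around GDA cannot beat the order $\kappa^2$ of extragradient, however it is tuned. Every added level improves both terms polynomially.

The tuning (HP) also supports the division of labor suggested by Chavdarova et al. The noise enters only through the innermost period and the step size. The outer periods depend only on $\kappa$ and the depth. Their choice $\alpha=\frac12$ is order-optimal.

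### 3.2 Removing the resonance

For $J=\lceil\log_2\log_2(2\kappa)\rceil$ we have $\kappa^\delta\le2$, and Theorem 1 gives $O((\kappa+\nu)\log^3\kappa\,\log(D/\varepsilon))$. Randomization does better with only two levels (proof in Appendix A.3).

**Theorem 3 (random period).** *Assume (EB) and $0<\varepsilon\le D/2$. Let $J=2$, $\alpha_1=\alpha_2=\frac12$, $k_1=5+\lceil2^{15}\nu/\kappa\rceil$ and $\eta=1/(2Lk_1)$. In each round, draw $k_2$ uniformly from $\{1,\dots,\lceil\kappa\rceil\}$, independently of the past and of the oracle. Then $\mathbb E\,d(y_n)^2\le\varepsilon^2$ after at most $C(\kappa+\nu)\log(D/\varepsilon)$ calls.*

For comparison, order $\kappa\log(D/\varepsilon)$ calls are necessary on bilinear games for methods that stay in the span of their gradients (Azizian et al., 2020). Order $\sigma^2/(\mu^2\varepsilon^2)$ samples are needed just to locate the zero of $\mu(x-x^\star)$ under Gaussian noise.

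## 4 Nested Lookahead for general monotone games

We now drop (EB), take exact gradients and measure $\|v\|$. Constant-step extragradient has the rate $\Theta(T^{-1/2})$ here (Golowich et al., 2020; Gorbunov et al., 2022). The new difficulty is that, in a nonlinear game, backtracking could itself excite the resonant oscillation. The next observation controls this effect.

**Observation 3: backtracking does not increase the spread of a trajectory.** Let $A$ be any nonexpansive map, and let $y'=\frac12(y+A^ky)$. Then

$$\sum_{l=1}^{k-1}\|A^ly'-y'\|^2\le\sum_{l=1}^{k-1}\|A^ly-y\|^2 .$$

The proof compares the new trajectory with every time shift of the old one. The maps $A_j$ need not be nonexpansive, so Lemma 6 carries out this comparison with error terms. It yields the following theorem (proof in Appendix C).

**Theorem 4 (nonlinear games).** *Let $\alpha_j=\frac12$, $k_1=5$ and $\eta=1/(100L)$. Write $k_{J+1}=n$ for the number of rounds. If $k_j\ge48$ and $k_{j+1}\ge110\,k_j\log k_j$ for $2\le j\le J$, then*

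$$\min_{t<T}\|v(x_t)\|\le150\cdot5^J\,\frac{LD\sqrt n}{T}.$$

Take $k_{j+1}=\lceil110k_j\log k_j\rceil$ for $j\ge2$. For fixed $J$ and growing $k_2$, we have $n=\tilde O(T^{1/J})$. The rate is therefore $\tilde O(LD\,T^{-1+1/(2J)})$.

One can also fix $k_2=48$ and nest without bound, so that only $L$ has to be known. If $K_{J+1}\le T<K_{J+2}$, then Theorem 4, applied to the first $K_{J+1}$ calls, gives the bound $150\cdot5^Jk_{J+2}^{3/2}LD/T$. Since $\log k_J=O(J\log J)$ and $\log K_J\ge cJ^2$, this is $LD\,T^{-1+o(1)}$ at every horizon.

**Theorem 5 (quadratic games).** *Fix $J$ and $T\ge2$.*

*(a) For any hyperparameters, some two-dimensional quadratic zero-sum game has $\min_{t\le T}\|v(x_t)\|\ge c_JLD\,T^{-1+2^{-J}}$.*

*(b) There are hyperparameters and an $n$ with $nK\le T$ such that $\|v(y_n)\|\le C_JLD\,(T^{-1}\log T)^{1-2^{-J}}$ for every affine $v$.*

The proof is in Appendix D. By Theorems 4 and 5(a), the exact exponent on nonlinear games is $1/2$ for one level and $3/4$ for two. For $J\ge3$ we only locate it between $1-1/(2J)$ and $1-2^{-J}$.

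## 5 Related work

**Lookahead.** Ha and Kim (2022) give spectral conditions under which one level stabilizes or speeds up its base optimizer, locally and on bilinear games. Pethick et al. (2023) treat Lookahead as a Krasnosel'skiĭ–Mann iteration and prove global convergence, including on some nonmonotone games. Sanyal et al. (2026) select $(k,\alpha)$ from the dominant frequency of the game and give an $O(1/T)$ bound on the gap of the averaged iterate. Pushkin and Barba (2021) introduced arbitrary nesting depth. Their rate for nonconvex minimization has the same order as that of SGD.

**Acceleration in games.** The optimal orders are known for other algorithms. Anchoring gives $O(1/T)$ in gradient norm (Yoon and Ryu, 2021), and restarts give linear dependence on the condition number of sharp problems (Applegate et al., 2023). Step-size schedules accelerate GDA (Shugart and Altschuler, 2025) and extragradient (Wu et al., 2026) on bilinear games. Our results concern Lookahead itself, with a constant step size, and cover nonlinear games. They do not contradict the lower bound of Golowich et al. (2020) for stationary methods, because our periods grow with the horizon.

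**Noise.** Hsieh et al. (2020) study extragradient with two step sizes, under (EB) and an assumption weaker than monotonicity. They obtain $\mathbb E\,d^2=O(T^{-1/3})$, and $O(1/T)$ for affine fields. Chen and Luo (2024) reach near-optimal stochastic complexity by recursive anchoring.

**Proof techniques.** Appendix A combines the usual summed monotonicity inequality (Nemirovski, 2004) with the use of a proximal point as comparator (Davis and Drusvyatskiy, 2019).

## 6 Conclusion

Nested Lookahead–minmax handles rotations and noise together, and each level brings a polynomial gain. Under an error bound we have determined that gain exactly. It is limited by resonance, which a random outer period removes.

The analysis covers unconstrained monotone games with simultaneous GDA as base optimizer. It does not cover Adam or nonmonotone GAN losses, and the constants are not optimized. Without an error bound, the exact nonlinear exponent for $J\ge3$ and a last-iterate version of Theorem 4 remain open.

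## A Proofs of Theorems 1 and 3

### A.1 One round

Assume $\alpha_j=\frac12$, $k_1\ge5$ and $a:=L\eta k_1\le\frac12$. Consider a round from $y$ to $y^+$. Number its steps $t=0,\dots,K-1$, with gradients $g_t=v(x_t)+\xi_t$.

A *level-$j$ block* is an interval $I=[iK_j,(i+1)K_j)$. Write $G_I=\sum_{t\in I}g_t$, and write $G$ for the sum over the whole round. Let $G_j(t)$ be the sum of the $g_s$ with $s<t$ in the level-$j$ block containing $t$. In particular, $G_0(t)=0$. Define

$$E_j=\sum_{I\text{ of level }j}\|G_I\|^2,\qquad \mathcal E=\sum_{j=1}^J2^{-j}E_j,\qquad N=\sum_t\|\xi_t\|^2,\qquad S=\sum_t\|x_t-y\|^2 .$$

Within a round, expectations are conditional on the history before it and are also denoted by bars. They are finite, because $v$ and the standard deviation of the noise grow at most linearly.

Each backtracking step halves the coefficient of every gradient in the block that it closes. Hence $y^+=y-2^{-J}\eta G$ and

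$$\frac{y-x_t}{\eta}=\sum_{j=1}^J2^{1-j}\big(G_j(t)-G_{j-1}(t)\big)=\sum_{j=1}^J2^{-j}G_j(t)+2^{-J}G_J(t). \tag{1}$$

The weights in the last expression sum to one, and $\sum_t\langle g_t,G_j(t)\rangle=\frac12(E_j-E_0)$. So for every $z$,

$$\sum_t\langle g_t,x_t-z\rangle=\langle G,y-z\rangle-\frac\eta2\big(\mathcal E-E_0+2^{-J}\|G\|^2\big). \tag{2}$$

Equivalently,

$$\|y^+-z\|^2=\|y-z\|^2-2^{1-J}\eta\sum_t\langle g_t,x_t-z\rangle-2^{-J}\eta^2(\mathcal E-E_0). \tag{3}$$

**Lemma 1.** *We have $\bar E_0\le\frac14\bar E_1+2\bar N\le\frac12\bar{\mathcal E}+2\bar N$ and $\sum_t\mathbb E\|G_1(t)\|^2\le4k_1(\bar E_1+\bar N)$.*

*Proof.* It suffices to treat one level-1 block. Index it by $0\le t<k=k_1$. Put $P_t=\sum_{s<t}g_s$, $f_t=v(x_t)$ and $\beta^2=\sum_t\mathbb E\|\xi_t\|^2$. We have $\|f_t-f_0\|\le L\eta\|P_t\|$, so Cauchy–Schwarz gives

$$\sum_t\|f_t-f_0\|^2\le\frac{a^2}2\sum_t\|g_t\|^2. \tag{4}$$

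The mean minimizes the sum of squared deviations, so $\sum_t\|g_t\|^2\le\|P_k\|^2/k+\sum_t\|g_t-f_0\|^2$. Taking expectations and using (4) gives

$$\tfrac78\sum_t\mathbb E\|g_t\|^2\le\tfrac15\mathbb E\|P_k\|^2+\beta^2 .$$

This proves the first claim.

For the second, let $b^2=\max_{t\le k}\mathbb E\|P_t\|^2$. Fix $t$ and put $\theta_s=\mathbf 1_{s<t}-t/k$. Then $\sum_s\theta_s=0$, $\sum_s|\theta_s|\le k/2$ and $|\theta_s|\le1$. Moreover,

$$P_t=\tfrac tkP_k+\sum_s\theta_s(f_s-f_0)+\sum_s\theta_s\xi_s .$$

The triangle inequality in $L^2$ gives $b\le(\mathbb E\|P_k\|^2)^{1/2}+b/4+\beta$. Hence $b^2\le4(\mathbb E\|P_k\|^2+\beta^2)$. ∎

For continuous monotone $v$ and $\lambda>0$, the map $\mathrm{Id}+\lambda v$ is a bijection (Minty, 1962). Define $W(y)=y-(\mathrm{Id}+\lambda v)^{-1}(y)$.

**Lemma 2.** *Let $R=\max\{8k_1,k_2K_2,\dots,k_JK_J\}$ and $M\ge R+2^J\lambda^2/(\eta^2K)$. For every zero $x^\star$ of $v$,*

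$$\mathbb E\|y^+-x^\star\|^2\le\|y-x^\star\|^2-2^{-J}\eta^2\big(\tfrac12\bar{\mathcal E}-2\bar N\big), \tag{5}$$

$$\bar S\le\eta^2R\,(4\bar{\mathcal E}+\bar N), \tag{6}$$

$$K\|W(y)\|^2\le\eta^2M\,(8\bar{\mathcal E}+3\bar N). \tag{7}$$

*Proof.* For any $z$ determined by $y$, unbiasedness and monotonicity give

$$\mathbb E\langle g_t,x_t-z\rangle\ge\mathbb E\langle v(z),x_t-z\rangle .$$

With $z=x^\star$, inequality (5) follows from (3) and Lemma 1.

By (1), $\|x_t-y\|^2\le2\eta^2\sum_j2^{1-j}\|G_j(t)-G_{j-1}(t)\|^2$. For $j\ge2$, the difference $G_j(t)-G_{j-1}(t)$ is a sum of fewer than $k_j$ block sums of level $j-1$. Each of these occurs for at most $K_j$ values of $t$. Therefore

$$\sum_t\|G_j(t)-G_{j-1}(t)\|^2\le k_jK_jE_{j-1}. \tag{8}$$

Using Lemma 1 for $j=1$, we obtain $\bar S\le2\eta^2\big[\frac R2(\bar E_1+\bar N)+R\bar{\mathcal E}\big]$. This implies (6), since $E_1\le2\mathcal E$.

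Finally, let $w=W(y)$ and $z=y-w$, so that $v(z)=w/\lambda$. By (2), Lemma 1 and Cauchy–Schwarz,

$$\lambda^{-1}\Big(K\|w\|^2-\|w\|\sqrt{K\bar S}\Big)\le\|w\|\sqrt{\bar E_J}+\eta\bar N .$$

An inequality $X^2\le XU+V$ implies $X^2\le U^2+2V$. With $X=\sqrt K\|w\|$, this yields

$$K\|w\|^2\le2\bar S+2\lambda^2\bar E_J/K+2\lambda\eta\bar N .$$

We have $\bar E_J\le2^J\bar{\mathcal E}$. Since $R\ge K$, we also have $2\lambda/\eta\le K+\lambda^2/(\eta^2K)\le M$. Together with (6), these give (7). ∎

### A.2 Proof of Theorem 1

**Lemma 3.** *Assume (EB), and take $\lambda=1/\mu$ in Lemma 2. If $\eta^2M\mu^2\nu\le2^{-11}$, then*

$$\mathbb E\,d(y_n)^2\le\exp\Big(-\frac{nK}{136\cdot2^JM}\Big)D^2+\frac{\varepsilon^2}2 .$$

*Proof.* With $z$ and $w$ as above, (EB) gives $d(z)\le\|w\|$. Thus $d(y)\le2\|w\|$, and (7) yields

$$Kd(y)^2\le\eta^2M(32\bar{\mathcal E}+12\bar N). \tag{9}$$

We have $\eta^2MB^2\le2^{-11}$. By the noise assumption, (6) and (9),

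$$\bar N\le K\sigma^2+2B^2\big(Kd(y)^2+\bar S\big)\le K\sigma^2+2^{-10}(36\bar{\mathcal E}+13\bar N).$$

Hence $\bar N\le2K\sigma^2+\bar{\mathcal E}/8$. Inserting this in (9) gives $\bar{\mathcal E}\ge Kd(y)^2/(34\eta^2M)-K\sigma^2$. Now apply (5) to the zero nearest to $y$:

$$\mathbb E\,d(y^+)^2\le d(y)^2-2^{-J}K\Big(\frac{d(y)^2}{136M}-5\eta^2\sigma^2\Big).$$

Iterate this inequality, noting that $K\le M$ and $680M\eta^2\sigma^2\le\varepsilon^2/2$. ∎

Under (HP),

$$k_1Q^{1-2^{1-j}}\le K_j\le2^{j-1}k_1Q^{1-2^{1-j}} .$$

Thus $k_jK_j\le2^jk_1Q$ for $j\ge2$, and $K\ge k_1\kappa^{1-\delta}$. With $\lambda=\kappa/L$, both $R$ and $2^J\lambda^2/(\eta^2K)$ are at most $2^{J+2}k_1Q$. We may therefore take

$$M=2^{J+3}k_1Q. \tag{10}$$

Then $\eta^2M\mu^2\nu=2^{J+1}\nu\kappa^{\delta-1}/k_1\le2^{-11}$, so Lemma 3 applies. Take

$$n_0=\big\lceil136\cdot2^J(M/K)\log(2D^2/\varepsilon^2)\big\rceil .$$

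The stated bound follows from $K\le M$ and $k_1Q\le6\kappa^{1+\delta}+2^{J+12}\nu\kappa^{2\delta}$. ∎

### A.3 Proof of Theorem 3

Put $k=\lceil\kappa\rceil$. Let expectations include the draw of $k_2$, and let $K=k_1(k+1)/2$ be the expected length of a round. Equations (1)–(3) and Lemma 1 hold for each value of $k_2$, including $k_2=1$. They therefore hold on average.

We can improve (8). Generate $k$ level-1 blocks from $y$, of which the round uses the first $k_2$. Let $G^{(l)}$ be the gradient sum over the first $l$ blocks. Then

$$\mathbb E\sum_t\|G_2(t)-G_1(t)\|^2\le k_1\sum_{l=1}^{k}\mathbb E\|G^{(l)}\|^2=k_1k\,\bar E_2\le4k_1k\,\bar{\mathcal E}.$$

So (6) holds with $R=8k_1k\ge K$. The rest of the proofs of Lemmas 2 and 3 is unchanged.

The choice $M=48k_1\kappa$ is admissible, and $\eta^2M\mu^2\nu=12\nu/(\kappa k_1)\le2^{-11}$. Since $K/M\ge1/96$, it suffices to run $O(\log(D/\varepsilon))$ rounds. Each round uses at most $k_1k=O(\kappa+\nu)$ calls. ∎

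## B Proof of Theorem 2

Rescale so that $L=1$ and $\mu=1/\kappa$, which leaves $\nu$ unchanged. Identify $(\theta,\varphi)$ with $x=\theta+i\varphi$. The game $\mathcal L=\frac12\operatorname{Re}(zx^2)$ has $v(x)=zx$. It is admissible when $\operatorname{Re}z\ge0$ and $1/\kappa\le|z|\le1$.

On this game, $\mathbb E A_j(x)=p_jx$, where

$$p_0=1-\eta z,\qquad q_j=p_{j-1}^{k_j},\qquad p_j=1-\alpha_j+\alpha_jq_j .$$

Under independent additive noise of variance one, $A_j(x)$ has variance $V_j$, where

$$V_0=\eta^2,\qquad V_j=\alpha_j^2V_{j-1}\sum_{l<k_j}|p_{j-1}|^{2l}. \tag{11}$$

Put $\eta_j=\eta\alpha_1\cdots\alpha_j$, $Q=\kappa^{1+\delta}$ and $\gamma=2^{12}/Q$.

**Lemma 4 (resonance).** *Let $\kappa^\delta\ge2^{14}$. For any hyperparameters there is an admissible $z$ for which one of the following holds.*

*(i) $|p_j|\ge1$ for all $0\le j\le J$.*

*(ii) $\eta<2$, and for all $0\le j\le J$,*

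$$|p_j|\ge e^{-\gamma\eta_jK_j},\qquad V_j\ge2^{-j-1}\frac{\eta_j}\gamma\big(1-|p_j|^2\big). \tag{12}$$

*Proof.* Let $\tau_j=\eta_{j-1}K_j$ and $a_j=Q^{1-2^{1-j}}$. Then $a_1=1$ and $a_{J+1}=\kappa$. For $2\le j\le J+1$ we have $a_j^2=Qa_{j-1}$ and $a_j/a_{j-1}\ge\kappa^\delta\ge2^{14}$. Let $r$ be the first $j\le J$ with $\tau_j\ge64a_j$, or $r=J+1$ if there is none.

*Step 1: the unstable cases.* Suppose $\eta\ge2$, and let $z$ traverse the right half of the unit circle. Then $|p_0|\ge1$, and $\arg p_0$ covers $[\pi/2,3\pi/2]$.

Suppose instead that $\eta<2$ and $r=1$, and let $z=ib$ with $b\in[\frac12,1]$. Then $|p_0|\ge1$, and $\arg p_0=-\arctan(\eta b)$ covers an interval of length at least $\eta/10\ge6.4/k_1$.

In both cases the interval contains a multiple of $2\pi/k_1$. For the corresponding $z$, the number $q_1$ is real and at least one. So are $p_1,\dots,p_J$, and (i) holds. From now on, assume $\eta<2$ and $r\ge2$.

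*Step 2: levels below $r$.* Let $z=ib$ with $b\in[1/a_r,2/a_r]$, which is admissible. Put $t_j=2+\tau_1+\dots+\tau_j$. Then $t_{r-1}\le128a_{r-1}$, so

$$8t_{r-1}b\le\tfrac18,\qquad 8t_{r-1}b^2\le\gamma .$$

For $|w|\le\frac14$ and $0<\alpha\le1$, the principal logarithm satisfies

$$\big|-\log(1-\alpha+\alpha e^{-w})-\alpha w\big|\le2\alpha|w|^2. \tag{13}$$

Indeed, $u=1-e^{-w}$ obeys $|u-w|\le0.6|w|^2$ and $|u|\le1.15|w|$, while $|\log(1-\alpha u)+\alpha u|\le|\alpha u|^2$.

We claim that for $j<r$,

$$p_j=e^{-\eta_jK_j\psi_j},\qquad |\psi_j-ib|\le8t_jb^2,$$

with $\psi_j$ continuous in $b$. For $j=0$, take $\psi_0=-\eta^{-1}\log(1-i\eta b)$. If the claim holds for $j-1$, then $q_j=e^{-\tau_j\psi_{j-1}}$, $|\psi_{j-1}|\le2b$ and $|\tau_j\psi_{j-1}|\le\frac14$. Since $\alpha_j\tau_j=\eta_jK_j$, inequality (13) gives a $\psi_j$ with $|\psi_j-\psi_{j-1}|\le8\tau_jb^2$. This proves the claim.

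In particular $\operatorname{Re}\psi_j\le\gamma$, which is the first part of (12). Also $|q_j|^2\ge e^{-1/2}\ge\frac12$ for $1\le j<r$, so (11) gives $V_j\ge2^{-j}\eta_j^2K_j$. Together with $1-|p_j|^2\le2\gamma\eta_jK_j$, this is the second part. If $r=J+1$, the proof is complete.

*Step 3: levels from $r$ on.* We have $|\psi_{r-1}-ib|\le b/8$. As $b$ runs through its interval, $\tau_r\operatorname{Im}\psi_{r-1}$ therefore covers an interval of length at least $64\cdot\frac58>2\pi$. Choose $b$ so that $q_r$ is real and positive. Then $q_j$ and $p_j$ are positive for all $j\ge r$.

The weighted AM–GM inequality gives $p_j\ge q_j^{\alpha_j}=|p_{j-1}|^{\alpha_jk_j}$, which propagates the first part of (12). The second part is trivial if $q_j\ge1$. If $q_j<1$, then

$$1-p_j^2\le2\alpha_j(1-q_j)\le2\alpha_j(1-q_j^2),$$

and (11) gives

$$\frac{V_j}{1-p_j^2}=\alpha_j^2\,\frac{1-q_j^2}{1-p_j^2}\cdot\frac{V_{j-1}}{1-|p_{j-1}|^2}\ge\frac{\alpha_j}2\cdot\frac{V_{j-1}}{1-|p_{j-1}|^2}.$$

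This propagates the second part. ∎

*Proof of Theorem 2.* Take $z$ from Lemma 4 and $y_0=D$. We use three admissible oracles.

*Exact gradients.* The hypothesis gives $|p_J|^n\le\varepsilon/D\le\frac12$. So case (ii) holds, and

$$nK\ge\frac{\log(D/\varepsilon)}{\gamma\eta_J},\qquad \eta_J<2. \tag{14}$$

*Additive noise.* Let $\xi=\pm\sigma$, with independent fair signs. By (12),

$$\varepsilon^2\ge\sigma^2V_J\frac{1-|p_J|^{2n}}{1-|p_J|^2}\ge\frac34\,2^{-J-1}\frac{\eta_J\sigma^2}{\gamma}.$$

*Multiplicative noise.* Let $\xi=\pm Bx$, with independent fair signs. Now $A_j$ multiplies by a random scalar with mean $p_j$, variance $U_j$ and second moment $m_j=|p_j|^2+U_j$. We have $U_0=B^2V_0$ and

$$U_j=\alpha_j^2\big(m_{j-1}^{k_j}-|p_{j-1}|^{2k_j}\big)=\alpha_j^2U_{j-1}\sum_{l<k_j}m_{j-1}^{k_j-1-l}|p_{j-1}|^{2l}.$$

Suppose that $\eta_JB^2\ge2^{J+1}\gamma$. Then (12) gives $B^2V_j\ge1-|p_j|^2$ for every $j$. Comparing with (11), induction yields $U_j\ge B^2V_j$ and $m_j\ge1$. So $\mathbb E|y_n|^2=m_J^nD^2\ge D^2$, a contradiction. Hence $\eta_JB^2<2^{J+1}\gamma$.

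The two noise bounds together give $\eta_J\nu/\kappa^2\le2^{J+3}\gamma$. Therefore

$$\frac1{\gamma\eta_J}\ge\max\big\{2^{-13}\kappa^{1+\delta},\ 2^{-J-27}\nu\kappa^{2\delta}\big\},$$

and (14) completes the proof. ∎

## C Proof of Theorem 4

Gradients are exact, and $a=L\eta k_1=\frac1{20}$. Consider the level-$j$ block started at $x$. Let $h_j(x)$ be the concatenation of the vectors $2^{-(i+j)/2}\eta\,G_I$, over all its sub-blocks $I$ of levels $i=1,\dots,j$. The component with $i=j$ is $r_j(x):=x-A_jx$.

For $2\le j\le J+1$, define

$$\Psi_j(x)=\sum_{l<k_j}\|h_{j-1}(A_{j-1}^lx)\|^2,\qquad \Phi_j(x)=\sum_{l<k_j}\|A_{j-1}^lx-x\|^2 .$$

Let $\Gamma_j(x)$ be the sum of the squared deviations of these $k_j$ vectors $h_{j-1}(A_{j-1}^lx)$ from their mean. For $2\le j\le J$, the definitions and Cauchy–Schwarz give

$$\|h_j\|^2=\tfrac12\Psi_j+\|r_j\|^2,\qquad \Phi_j\le\tfrac12k_j^2\,\Psi_j. \tag{15}$$

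**Lemma 5.** *For $1\le j\le J$ and all $x,x'$,*

$$\|A_jx-A_jx'\|^2\le\|x-x'\|^2-\tfrac12\|h_j(x)-h_j(x')\|^2+\tfrac{a^2}2\big(\|h_j(x)\|^2+\|h_j(x')\|^2\big).$$

*Proof.* The relations (1) are linear. So (3), with $J=j$ and $z=0$, also holds for the difference of the two runs. Its inner products are nonnegative by monotonicity, which gives

$$\|A_jx-A_jx'\|^2\le\|x-x'\|^2-\|h_j(x)-h_j(x')\|^2+2^{-j}\eta^2\sum_t\|g_t-g_t'\|^2 .$$

On a level-1 block $I$ with first index $s$, inequality (4) and Lemma 1 give

$$\begin{aligned}\sum_{t\in I}\|g_t-g'_t\|^2&\le\tfrac15\|G_I-G'_I\|^2+2\sum_{t\in I}\big(\|g_t-g_s\|^2+\|g'_t-g'_s\|^2\big)\\&\le\tfrac14\|G_I-G_I'\|^2+\tfrac{a^2}4\big(\|G_I\|^2+\|G_I'\|^2\big).\end{aligned}$$

Sum over $I$, noting that $\|G_I\|^2$ has weight $2^{-j-1}\eta^2$ in $\|h_j\|^2$. ∎

**Lemma 6 (Lyapunov inequality).** *Let $2\le j\le J$, $k=k_j$ and $y'=A_jy$. Then*

$$\Phi_j(y')\le\Phi_j(y)-\tfrac k4\Gamma_j(y)+ka^2\big(\Psi_j(y)+\Psi_j(y')\big).$$

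*Proof.* Write $A=A_{j-1}$ and $\Delta=y'-y$, so that $A^ky=y'+\Delta$. Put $u_l=A^ly-y$ and $H_l=h_{j-1}(A^ly)$, and define $u'_l,H'_l$ in the same way from $y'$. Let $\rho=\frac{a^2}2(\Psi_j(y)+\Psi_j(y'))$.

Fix $1\le l<k$. Apply Lemma 5 for $k-l$ steps to the pair $(A^ly,y')$:

$$\|u'_{k-l}-\Delta\|^2\le\|u_l-\Delta\|^2-\tfrac12\sum_{s<k-l}\|H_{l+s}-H'_s\|^2+\rho .$$

Next apply it for $l$ steps to the pair $(y,y')$:

$$2\langle\Delta,u_l'-u_l\rangle\le\|u_l'-u_l+\Delta\|^2-\|\Delta\|^2\le-\tfrac12\sum_{s<l}\|H_s-H_s'\|^2+\rho .$$

Add the two inequalities and sum over $l$. All terms containing $\Delta$ cancel, leaving

$$\Phi_j(y')-\Phi_j(y)\le-\tfrac12\sum_{0\le s<t<k}\big(\|H_t-H_s'\|^2+\|H_s-H_s'\|^2\big)+2k\rho .$$

Each summand is at least $\frac12\|H_t-H_s\|^2$, and $\sum_{s<t}\|H_t-H_s\|^2=k\Gamma_j(y)$. ∎

Omitting the terms in $H$ and $\rho$ from this proof gives Observation 3.

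Let $\mathcal I(n)$ be the set of integers $i$ with $\lfloor n/4\rfloor\le i\le n-1-\lfloor n/4\rfloor$. It has at least $n/2$ elements.

**Lemma 7.** *Under the hypotheses of Theorem 4, for $2\le j\le J$ and all $x$,*

$$\Psi_j(x)\le10\,\Gamma_j(x)+\frac8{k_j}\|r_j(x)\|^2, \tag{16}$$

$$\sum_{i\in\mathcal I(k_{j+1})}\Psi_j(A_j^ix)\le\frac{12}{k_j}\Psi_{j+1}(x). \tag{17}$$

*Proof.* We use induction on $j$ and write $k=k_j$.

*Proof of (16).* Split $h_{j-1}(A_{j-1}^lx)$ into its component $r_{j-1}(A_{j-1}^lx)$ and the remaining components $e_l$. Let $\hat e$ be the mean of the $e_l$. The $r$-components sum to $2r_j(x)$, so

$$\Psi_j=\Gamma_j+k\|\hat e\|^2+4\|r_j\|^2/k .$$

Moreover,

$$k\|\hat e\|^2\le2\sum_{l\in\mathcal I(k)}\|\hat e\|^2\le4\Gamma_j+4\sum_{l\in\mathcal I(k)}\|e_l\|^2 .$$

For $j=2$ the $e_l$ are empty. For $j>2$ we have $\|e_l\|^2=\frac12\Psi_{j-1}(A_{j-1}^lx)$. Then (17) at level $j-1$ bounds the last term by $24\Psi_j/k_{j-1}\le\Psi_j/2$. Rearranging gives (16).

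*Proof of (17).* Let $k'=k_{j+1}$. Write $\Psi^i,\Phi^i,r^i$ for the values of $\Psi_j,\Phi_j,r_j$ at $A_j^ix$. Lemma 6 and (16) give

$$\frac{\Phi^{i+1}-\Phi^i}k\le-\frac{\Psi^i}{40}+\frac{\|r^i\|^2}{5k}+\frac{\Psi^i+\Psi^{i+1}}{400}.$$

For $0\le s<\lfloor k'/4\rfloor$, sum over $s\le i\le k'-2-s$ and use (15):

$$\frac1{50}\sum_{i=s}^{k'-2-s}\Psi^i\le\frac k2\Psi^s+\frac{\Psi^{k'-1-s}}{400}+\frac{\Psi_{j+1}(x)}{5k}.$$

Put $Y_s=\sum_{i=s}^{k'-1-s}\Psi^i$ and $U=10\Psi_{j+1}(x)/k$. The last display implies $Y_{s+1}\le25k(Y_s-Y_{s+1})+U$, that is,

$$Y_{s+1}-U\le\frac{25k}{25k+1}(Y_s-U).$$

Hence $Y_s\le U+e^{-s/(26k)}Y_0$, and $Y_0\le2\Psi_{j+1}(x)$ by (15). Taking $s=\lfloor k'/4\rfloor\ge26k\log k$ gives (17). ∎

*Proof of Theorem 4.* Summing (5) over the rounds gives

$$\Psi_{J+1}(y_0)=\sum_{i<n}\|h_J(y_i)\|^2\le2D^2 .$$

By (17), for each $x$ some $i<k_{j+1}$ satisfies $\Psi_j(A_j^ix)\le24\Psi_{j+1}(x)/(k_jk_{j+1})$. Apply this for $j=J,\dots,2$, starting from $y_0$. Then select the smallest of the $k_2$ terms of $\Psi_2$. This gives a level-1 block of the run whose starting point $x$ satisfies

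$$\|r_1(x)\|^2\le\frac{2\cdot24^{J-1}D^2}{(k_2\cdots k_J)^2\,n}.$$

By Lemma 1, $\|v(x)\|\le\|r_1(x)\|/\eta$. Substituting $\eta=1/(100L)$ and $k_2\cdots k_J=T/(5n)$ finishes the proof. ∎

## D Proof of Theorem 5

**(a)** Take $L=1$, $Q=2^{14\cdot2^J}T$ and $\kappa=Q^{1-2^{-J}}$. Then $\kappa^{1+\delta}=Q$ and $\kappa^\delta\ge2^{14}$. Choose $z$ by Lemma 4, and start at $y_0=D$.

Write $t=\sum_{j=0}^Jn_jK_j$, with $0\le n_j<k_{j+1}$ for $j<J$. Then $x_t=D\prod_jp_j^{n_j}$. In both cases of the lemma, $|x_t|\ge De^{-2\gamma t}\ge D/e$ for $t\le T$. Hence $|v(x_t)|\ge D/(e\kappa)$, as claimed.

**(b)** Place the origin at the zero nearest to $y_0$, so that $v$ is linear. For a parameter $\kappa\ge2$, use (HP) with $\nu=0$. Take $\lambda=\kappa/L$ and $M$ as in (10). The linear maps $v$, $P=A_J$ and $W$ commute. Inequalities (5) and (7) do not use (EB), and they give

$$\|Px\|^2\le\|x\|^2-\frac{K}{2^{J+4}M}\|Wx\|^2 .$$

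In particular $\|P\|\le1$, so $\|WP^nx\|$ is nonincreasing in $n$. Summing the inequality shows that $\|WP^{n_1}\|\le\frac12$ for $n_1=\lceil2^{J+6}M/K\rceil$.

Since $\lambda v(\mathrm{Id}-W)=W$, for every $s\ge1$ we have

$$v=vW^s+\lambda^{-1}\sum_{i=1}^sW^i .$$

With $s=\lceil\log_2\kappa\rceil$, it follows that

$$\|vP^{sn_1}\|\le2^{-s}L+\lambda^{-1}\le2L/\kappa .$$

This uses $sn_1K\le C\,4^J\kappa^{1+\delta}\log\kappa$ calls. Choose $\kappa$ to be a sufficiently small $J$-dependent multiple of $(T/\log T)^{1-2^{-J}}$. If that value is below $2$, the bound $\|v(y_0)\|\le LD$ already suffices. ∎
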